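# The Transport SKEPTIC and Its Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When the nodes of a graphical model are scalars, ranks remove unknown monotone transformations at no cost in the rate of convergence. We determine when this remains true if each of the $d$ nodes is a vector in $\mathbb R^m$ and the transformations are well-conditioned optimal transport maps. An estimator based on multivariate ranks attains the Gaussian rate $\sqrt{\log d/n}$ whenever $\log d\ge n^{1-4/m}$, and hence for every $d$ if $m\le 4$. This holds for the graph, and for the latent correlation matrix up to rotations within nodes. If $\log d$ falls below this boundary by a power of $n$, no estimator attains the Gaussian rate. With polynomially many nodes, the Gaussian rate is therefore attainable exactly when $m\le4$.

## 1. Introduction

The graph of a random vector $X=(X_1,\dots,X_d)$ joins two nodes when they are dependent given all the others. We wish to recover it from $n$ independent observations, with $d$ possibly much larger than $n$. For Gaussian data the edges are the nonzero entries of the precision matrix, and procedures such as CLIME (Cai et al., 2011) detect edges of strength $\sqrt{\log d/n}$.

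The nonparanormal model of Liu et al. (2009) assumes normality only after an unknown monotone transformation of each node. Liu et al. (2012), with the nonparanormal SKEPTIC, and Xue & Zou (2012) show that rank correlations retain the Gaussian rate in this model. Normal scores are efficient in the bivariate case (Klaassen & Wellner, 1997). Zhao (2026) proves that they reproduce the latent sample correlation matrix to within $(\log d+\log\log n)/n$. For scalar nodes, then, ignorance of the margins is essentially free.

Often, however, a node carries several measurements (Kolar et al., 2014). The counterpart of a monotone function is then the gradient of a convex function, and the counterpart of sorting is optimal assignment. The resulting model is the Gaussian vector copula of Fan & Henry (2023). Bryan et al. (2021) use it for canonical correlation analysis. Zhang et al. (2024) use it for graph estimation, prove concentration and selection consistency for a plug-in estimator, and point to a curse of dimensionality in the node dimension $m$. Indeed, for $m\ge3$ a Lipschitz transport map can be estimated only at the rate $n^{-1/m}$ (Hütter & Rigollet, 2021). To our knowledge it has not been established for any $m\ge2$ whether the Gaussian rate survives, or whether some cost is unavoidable.

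We settle this question for maps whose Jacobians are well conditioned. A simple estimator, which we call the *transport* SKEPTIC, has error at most of order
$$\sqrt{\log d/n}+n^{-2/m}.$$
Conversely, if $\log d\le n^{1-4/m-\eta}$ for some $\eta>0$, then every estimator, rank-based or not, has worst-case error at least of order
$$(\log d/n^2)^{2/(m+4)},$$
and edges of that strength cannot be recovered. Both $n^{-2/m}$ and this lower bound cross the Gaussian rate at $\log d=n^{1-4/m}$. Thus, on the scale of powers of $n$, multivariate ranks attain the Gaussian rate whenever any method does.

The lower bound is the main work. Its exponent $4/(m+4)$ is familiar from functional and variance estimation with a Lipschitz regression function (Robins et al., 2009; Shen et al., 2020), and we follow that literature in comparing two mixtures with matching moments. Those constructions do not transfer, because a transport map is determined by the margin. Moving it by $h$ on the length scale $h$ changes the marginal density by a constant factor, which nearby observations reveal. We construct two random convex potentials for which this evidence agrees exactly, for any fixed number of observations.

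## 2. Background

We write $|v|$ and $|v|_\infty$ for the Euclidean and maximum norms, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. An $md\times md$ matrix is viewed as an array of $m\times m$ blocks $A_{jk}$. Let $\|A\|_{\max}=\max_{j,k}\|A_{jk}\|$ and
$$\operatorname{dist}(A,B)=\min_O\|O^TAO-B\|_{\max},$$
where $O$ ranges over block-diagonal orthogonal matrices. This pseudometric ignores the choice of latent axes within a node. That choice affects neither the graph, nor the canonical correlations, nor the norms of the blocks of the precision matrix. Throughout, $m$ is fixed, $n\ge m$ and $d\ge3$.

### 2.1. The Vector Nonparanormal

Let $\Sigma$ be positive definite with $\Sigma_{jj}=I_m$, and let $K\ge1$. The law of $X\in(\mathbb R^m)^d$ belongs to $\mathrm{NPN}_m(K)$, with correlation matrix $\Sigma$, if
$$Z=(\nabla\varphi_1(X_1),\dots,\nabla\varphi_d(X_d))\sim N(0,\Sigma)$$
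for twice continuously differentiable functions satisfying
$$\alpha_jI\preceq\nabla^2\varphi_j\preceq K\alpha_jI\quad\text{for some }\alpha_j>0.\tag{2.1}$$
Each $\nabla\varphi_j$ is a bijection. Hence $j$ and $k$ are joined exactly when the block $\Omega_{jk}$ of $\Omega=\Sigma^{-1}$ is nonzero. Condition (2.1) is standard in the estimation of transport maps. Proposition 4.5 shows that it cannot simply be dropped.

### 2.2. Transport Ranks

Let $x^1,\dots,x^n$ be the data and $z^1,\dots,z^n$ their latent values. Draw independent reference points $\gamma^1,\dots,\gamma^n$ from $N(0,I_m)$. The rank of $x^i_j$ is $r^i_j=\gamma^{\pi_j(i)}$, where the permutation $\pi_j$ maximizes $\sum_i\langle x_j^i,\gamma^{\pi(i)}\rangle$. Ranks of this kind are due to Chernozhukov et al. (2017) and Hallin et al. (2021).

We use one published estimate.

**Lemma 2.1** (Ledoux & Zhu, 2021). *Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu=N(0,I_m)$, with $m\ge3$. Then $\mathbb E\,W_2^2(\mu_n,\mu)\le C_mn^{-2/m}$, where $W_2$ is the quadratic Wasserstein distance.*

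By projection, the bound holds for every $m$ if the exponent uses $\bar m=\max(m,3)$.

## 3. The Transport SKEPTIC

### 3.1. Main Idea

Let $\mathbf R_j$ and $\mathbf Z_j$ be the $n\times m$ matrices with rows $r^i_j$ and $z^i_j$. Orthonormalize them by setting
$$\mathbf Q_j=\mathbf R_j(\mathbf R_j^T\mathbf R_j)^{-1/2},\qquad \mathbf V_j=\mathbf Z_j(\mathbf Z_j^T\mathbf Z_j)^{-1/2}.$$
The estimator and its Gaussian oracle are
$$\widehat S_{jk}=\mathbf Q_j^T\mathbf Q_k,\qquad S^\circ_{jk}=\mathbf V_j^T\mathbf V_k.$$
The matrix $\widehat S$ is a whitened form of the plug-in estimator. It is positive semidefinite and has no tuning parameter.

Although $\mathbf R_j$ approximates $\mathbf Z_j$ slowly, only the square of its error affects $\widehat S$. To first order, the part of the error in the column space of $\mathbf Z_j$ is a rotation after whitening. The remaining part is nearly orthogonal to every other node, because Gaussian regressions are linear.

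The size of the error is controlled by a known stability argument (see Manole et al., 2024).

**Lemma 3.1.** *Under (2.1), $\|\mathbf R_j-\mathbf Z_j\|_F^2\le K\min_\pi\sum_i|\gamma^{\pi(i)}-z_j^i|^2$.*

*Proof.* Let $\psi$ be the convex conjugate of $\varphi_j$, so that $\nabla\psi(z^i_j)=x_j^i$. The divergence $B(\gamma,z)=\psi(\gamma)-\psi(z)-\langle\nabla\psi(z),\gamma-z\rangle$ lies between $|\gamma-z|^2/(2K\alpha_j)$ and $|\gamma-z|^2/(2\alpha_j)$. The claim follows because $\pi_j$ minimizes $\sum_iB(\gamma^{\pi(i)},z_j^i)$. □

### 3.2. The Transport SKEPTIC with CLIME

To obtain a graph we use a block form of CLIME. For each $k$, the block column $\widehat\Omega_{\cdot k}$ solves
$$\min_\Theta\sum_j\|\Theta_j\|\quad\text{subject to}\quad\max_j\|(\widehat S\Theta)_j-I_{jk}\|\le\lambda.\tag{3.1}$$
We then threshold the norms of the blocks.

### 3.3. Computational Complexity

The ranks require $d$ assignment problems, each solvable in $O(n^3)$ operations. Forming $\widehat S$ takes a further $O(d^2n)$ operations, and (3.1) is a convex program.

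## 4. Theoretical Properties

### 4.1. Concentration of the Estimated Correlation Matrix

**Theorem 4.1.** *Let $s\ge1$ and $L=s+\log d$. There is a constant $C$, depending only on $m$, such that for every law in $\mathrm{NPN}_m(K)$, with probability at least $1-e^{-s}$,*
$$\operatorname{dist}(\widehat S,S^\circ)\le CK\Big(n^{-2/\bar m}+\frac Ln\Big),\qquad \operatorname{dist}(\widehat S,\Sigma)\le CK\Big(n^{-2/\bar m}+\sqrt{\frac Ln}\Big).\tag{4.1}$$

*Proof.* All blocks have norm at most one, so we may assume that $L/n$ is smaller than a constant of our choice.

The distance $W_2(\mu_n,\mu)$ is an $n^{-1/2}$-Lipschitz function of the sample. Combining Gaussian concentration with Lemmas 2.1 and 3.1, we have, outside an event of probability $e^{-s}/3$,
$$\frac4n\max_j\|\mathbf R_j-\mathbf Z_j\|_F^2\le\delta^2:=CK\Big(n^{-2/\bar m}+\frac Ln\Big).$$
Outside a second such event, Bernstein's inequality gives $\max_{j,k}\|\mathbf Z_j^T\mathbf Z_k/n-\Sigma_{jk}\|\le C\sqrt{L/n}$, together with the corresponding bound for the reference points. Then $\|S^\circ-\Sigma\|_{\max}\le C\sqrt{L/n}$, and all singular values of $\mathbf Z_j$ and $\mathbf R_j$ exceed $\sqrt n/2$.

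By polar decomposition, choose an orthogonal $O_j$ for which $A_j=\mathbf V_j^T\mathbf Q_jO_j$ is symmetric positive semidefinite. Write
$$\mathbf Q_jO_j=\mathbf V_jA_j+\mathbf E_j,\qquad \mathbf E_j=(I-\mathbf V_j\mathbf V_j^T)(\mathbf R_j-\mathbf Z_j)(\mathbf R_j^T\mathbf R_j)^{-1/2}O_j.$$
Then $\mathbf E_j^T\mathbf Z_j=0$ and $\|\mathbf E_j\|\le\delta$. Also $A_j^2=I-\mathbf E_j^T\mathbf E_j$, so $\|I-A_j\|\le\delta^2$. Consequently
$$\|O_j^T\widehat S_{jk}O_k-S^\circ_{jk}\|\le3\delta^2+\|\mathbf E_j^T\mathbf V_k\|+\|\mathbf E_k^T\mathbf V_j\|.$$

Now $\mathbf Z_k=\mathbf Z_j\Sigma_{jk}+\boldsymbol\Xi$, where $\boldsymbol\Xi$ has independent centered Gaussian rows with covariance at most $I$. It is independent of $\mathbf Z_j$ and the reference points, which determine $\mathbf E_j$. Given these, each entry of $\mathbf E_j^T\mathbf Z_k=\mathbf E_j^T\boldsymbol\Xi$ is a centered Gaussian with variance at most $\|\mathbf E_j\|^2$. Outside a third event of probability $e^{-s}/3$, we therefore have $\|\mathbf E_j^T\mathbf V_k\|\le C\delta\sqrt{L/n}\le C\delta^2$ for all $j,k$. Both bounds follow. □

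**Theorem 4.2.** *Suppose that $\max_k\sum_j\|\Omega_{jk}\|\le M$. Let $\varepsilon_n$ be the second bound in (4.1) with $s=\log d$, and let $\lambda\ge M\varepsilon_n$. With probability at least $1-1/d$, we have $\operatorname{dist}(\widehat\Omega,\Omega)\le2M\lambda$. If every edge has $\|\Omega_{jk}\|>4M\lambda$, thresholding at $2M\lambda$ then recovers the graph.*

*Proof.* We follow Cai et al. (2011). Conjugating $\Sigma$ and $\Omega$ by a block-diagonal orthogonal matrix preserves their block norms, so we may assume $\|\widehat S-\Sigma\|_{\max}\le\varepsilon_n$. Then $\Omega$ is feasible for (3.1), and so $\sum_j\|\widehat\Omega_{jk}\|\le M$. The identity
$$\widehat\Omega-\Omega=\Omega(\widehat S\widehat\Omega-I)+\Omega(\Sigma-\widehat S)\widehat\Omega$$
bounds each block of the error by $M\lambda+M^2\varepsilon_n$. □

**Remark 4.1.** For $m\le4$, the distance from $\widehat S$ to the oracle is $o_P(\sqrt{\log d/n})$ whenever $d\to\infty$ and $\log d=o(n)$. For $m\le3$ and fixed $d$, the estimated canonical correlations differ from those of the latent sample by $O_P(n^{-2/3})$, so they have the same root-$n$ limit laws. For $m=1$ the ranks do not depend on the transformations, and (2.1) is unnecessary.

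### 4.2. The Critical Dimension

Our main result shows that no other method has a larger range of validity.

**Theorem 4.3.** *Let $m\ge5$, $K>1$ and $\eta>0$. There are $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $\log d\le n^{1-4/m-\eta}$. Put*
$$\rho_n=(\log d/n^2)^{2/(m+4)}.$$
*Let $\mathcal N$ consist of the laws in $\mathrm{NPN}_m(K)$ whose graph has degree at most two, whose matrix $\Sigma$ has eigenvalues in $[1/3,2]$, and whose edges all satisfy $\|\Omega_{jk}\|\ge c\rho_n$. Then all estimators $\widetilde\Sigma$ of $\Sigma$ and $\widetilde E$ of the edge set $E$ satisfy*
$$\sup_{\mathcal N}\mathbb P\big(\operatorname{dist}(\widetilde\Sigma,\Sigma)\ge c\rho_n\big)\ge\frac13,\qquad\sup_{\mathcal N}\mathbb P(\widetilde E\ne E)\ge\frac13.$$

The proof is given in Section 5.

**Corollary 4.4.** *Fix $K>1$, and let $\mathcal R$ be the minimax risk over $\mathrm{NPN}_m(K)$ under the loss $\operatorname{dist}$.*

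1. *If $n^{1-4/m}\le\log d\le n$, then $\mathcal R\asymp\sqrt{\log d/n}$, and $\widehat S$ attains this rate.*
2. *If $\log d\le n^{1-4/m-\eta}$, then $\mathcal R\gtrsim n^{\eta/4}\sqrt{\log d/n}$.*

*In particular, if $d$ is bounded by a power of $n$, the Gaussian rate is attainable if and only if $m\le4$.*

*Proof.* For the upper bound in the first part, integrate (4.1) over $s$. The lower bound is the usual Gaussian one. Give one of $\lfloor d/2\rfloor$ disjoint pairs the block $c\sqrt{\log d/n}\,I_m$, and apply the testing bound quoted at the end of Section 5.2. The second part follows from Theorem 4.3, since
$$\rho_n\big/\sqrt{\log d/n}=\big(n^{1-4/m}/\log d\big)^{m/(2m+8)}.\qquad\square$$

The scalar theory allows arbitrary monotone transformations. This freedom is lost as soon as $m=2$.

**Proposition 4.5.** *Let $m\ge2$, fix $n$, and allow $K$ to be any finite number. Consider two nodes, and test $\Sigma_{12}=0$ against $\Sigma_{12}=\frac12e_2e_2^T$. The two worst-case error probabilities of any test sum to at least one.*

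*Proof.* Leave the second node untransformed, and let $z=(z_1,\dots,z_m)$ be the latent value of the first. Divide $\mathbb R$ into $N$ intervals of equal Gaussian mass. In each interval take a smooth, compactly supported bump with values in $[0,1]$, equal to one on all but a fraction $1/N$ of that mass. Let $b$ be the sum of these bumps with independent coefficients uniform on $[-B,B]$.

Suppose first that we observe $z+b(z_1)e_2$. With probability $1-O(n^2/N)$, the $n$ shifts are distinct coefficients. Replacing the second coordinates by independent uniform variables therefore changes the law of the data by $O(n^2/N+n/B)$ in total variation. The remaining coordinates have the same law under both hypotheses. So the two mixtures are arbitrarily close for large $N$ and $B$.

Now let
$$\psi(z)=\tfrac12M^2z_1^2+\tfrac12\sum_{l\ge2}z_l^2+Mb(z_1)\sin(z_2/M).$$
For large $M$ its Hessian is bounded and uniformly positive definite, so the observation $\nabla\psi(z)$ belongs to the model. After its first coordinate is divided by $M^2$, this diffeomorphism converges locally in $C^1$ to $z+b(z_1)e_2$ as $M\to\infty$. By Scheffé's lemma the laws converge in total variation. □

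## 5. Proof of the Lower Bound

### 5.1. Two Random Potentials

For smooth functions $u$ and $G$ on $\mathbb R^m$, define
$$J_G(x;u)=\det\big(I+\nabla^2u(x)\big)\,G\big(x+\nabla u(x)\big).$$
If $G$ is a density and $\sup_x\|\nabla^2u(x)\|<1$, then $J_G$ is the density that the map $x+\nabla u(x)$ transports to $G$. Fix an integer $k\ge2$. We call
$$F(u)=J_G(x_1;u)\prod_{i=2}^lJ_1(x_i;u),\qquad l\le k,\quad G\text{ affine},\tag{5.1}$$
a *first-order observable*. The points $x_i\in\mathbb R^m$ are arbitrary.

**Proposition 5.1.** *Let $m\ge5$, $k\ge2$ and $\varepsilon>0$. There are $\theta>0$, $R<\infty$ and random smooth functions $U^0,U^1$ on $\mathbb R^m$ with the following properties.*

*(a) For $\nu=0,1$, we have $|\nabla U^\nu|\le\varepsilon$ and $\|\nabla^2U^\nu\|\le\varepsilon$ everywhere. The restrictions of $(\nabla U^\nu,\nabla^2U^\nu)$ to sets at distance greater than $R$ are independent.*

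*(b) $\mathbb EF(U^0)=\mathbb EF(U^1)$ for every first-order observable $F$.*

*(c) $\mathbb EJ_G(x;U^0)=\mathbb EJ_{e^{\theta\Delta}G}(x;U^1)$ for every $x$ and every polynomial $G$ of degree at most $k$.*

Here $\Delta$ is the Laplacian. Property (c) says that, to a single observation, $U^0$ looks like $U^1$ with Gaussian measurement error added. Property (b) says that a cluster of observations cannot see the difference to first order. We deduce the theorem before proving the proposition.

### 5.2. Proof of Theorem 4.3

Take $k>\max(m,2/\eta)$, and take $\varepsilon\le1/2$ with $(1+\varepsilon)/(1-\varepsilon)\le K$. Constants $C$ depend only on $m,k,\varepsilon$. For a small constant $c_0\le1$, put
$$h=(c_0\log d/n^2)^{1/(m+4)},\qquad t=2\theta h^2,\qquad\beta=nh^m.$$
The assumption on $d$ gives $\beta\le n^{-\eta/2}$. Hence $n\beta^k\to0$ and $nh^{k+1}\to0$.

**Step 1: two priors on three nodes.** Let $g_s(z,y)$, for $z\in\mathbb R^m$ and $y\in\mathbb R^{2m}$, be the centered Gaussian density with covariance
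$$\begin{pmatrix}1+s&1/2&1/2\\1/2&1&1/4\\1/2&1/4&1\end{pmatrix}\otimes I_m.$$
Under hypothesis $\nu\in\{0,1\}$, draw $U^\nu$ and then sample $w=(x,y)$ from
$$p^\nu(w)=\det\big(I+\nabla^2U^\nu(x/h)\big)\,g_{\nu t}\big(x+h\nabla U^\nu(x/h),\,y\big).$$
This law belongs to $\mathrm{NPN}_m(K)$, with
$$\varphi_1(x)=(1+\nu t)^{-1/2}\big(\tfrac12|x|^2+h^2U^\nu(x/h)\big)$$
and the other two nodes untransformed.

For $\nu=0$ the graph is the path $2-1-3$. For $\nu=1$ the conditional covariance of nodes 2 and 3 is $tI_m/(4+4t)$, so there is a third edge, with $\|\Omega_{23}\|\ge t/8$. The two values of $\|\Sigma_{12}\|$ also differ by at least $t/8$. For small $t$, the other edges have strength near $2/3$, and the eigenvalues of $\Sigma$ lie in $[1/3,2]$.

**Step 2: mixed moments.** Let $M^\nu(w_1,\dots,w_l)=\mathbb E\prod_ip^\nu(w_i)$. Write $g=g_0$ and $H(w)=\exp(|w|^2/20)$, so that $gH^3\le C\exp(-|w|^2/10)$.

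For small $h$, and for $s\le t$ and $|v|\le h$, the value $g_s(x+v,y)$ is at least $g(w)/(CH(w))$. Its derivatives of order at most $2k+2$ are bounded by $Cg(w)H(w)$. Thus, for all $l$,
$$C^{-l}\prod_i(g/H)(w_i)\le M^\nu\le C^l\prod_i(gH)(w_i).\tag{5.2}$$

Taylor expansion gives
$$p^\nu(w)=J_1(x/h;U^\nu)\big[g(w)+h\nabla_zg(w)\cdot\nabla U^\nu(x/h)\big]+O(h^2gH).$$
In a product of at most $k$ such factors, the terms of order $1$ and $h$ are first-order observables. By (b),
$$|M^0-M^1|\le Ch^2\prod_i(gH)(w_i),\qquad l\le k.\tag{5.3}$$

For $l=1$, let $G$ be the Taylor polynomial of degree $k$ of $q\mapsto g(hq,y)$ at $x/h$. The heat equation $\partial_sg_s=\frac12\Delta_zg_s$ shows that, for $|v|\le1$,
$$g_{\nu t}(x+hv,y)=\sum_{i+2j\le k}\frac{(hv\cdot\nabla_z)^i(\nu\theta h^2\Delta_z)^j}{i!\,j!}\,g(w)+O(h^{k+1}gH).$$
The sum equals $(e^{\nu\theta\Delta}G)(x/h+v)$. By (c),
$$|M^0(w)-M^1(w)|\le Ch^{k+1}(gH)(w).\tag{5.4}$$

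**Step 3: the divergence.** Let $\mathbb P_\nu$ be the mixture law of an unordered sample of Poisson size with mean $2n$. Its density at $l$ points is $e^{-2n}(2n)^lM^\nu$, relative to Lebesgue measure divided by $l!$.

Join two points if their $x$-components are within distance $Rh$, and call the connected components clusters. By (a), $M^\nu$ factors over clusters. The log likelihood ratio is therefore the sum of $\ell(\sigma)=\log(M^1(\sigma)/M^0(\sigma))$ over the clusters $\sigma$.

Let $q^\nu(\sigma)$ be the $\mathbb P_\nu$-probability that no observation has its $x$-component within $Rh$ of those of $\sigma$. Integrating out the points outside a given cluster, and using the factorization again, we obtain
$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)+\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\sum_{l\ge1}\frac{(2n)^l}{l!}\int_{\rm conn}\ell\,\big(M^1q^1-M^0q^0\big).\tag{5.5}$$
The integral is over connected $l$-tuples. Each contains one of $l^{l-2}$ spanning trees, so
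$$\frac{(2n)^l}{l!}\int_{\rm conn}\prod_i(gH^3)(w_i)\le C^ln\beta^{l-1}.$$
We use this with $|\ell|\le|M^1-M^0|/\min(M^0,M^1)$ in three ranges.

- For $l=1$, (5.2) and (5.4) bound the term by $Cnh^{k+1}$.
- For $2\le l\le k$, write $q^\nu=\mathbb Ee^{-\Lambda_\nu}$, where $\Lambda_\nu\le C\beta$ is $2n$ times the $p^\nu$-mass of the excluded region. By (5.3), the first $k$ moments of $\Lambda_0$ and $\Lambda_1$ differ by at most $Ch^2$. Hence $|q^1-q^0|\le C(h^2+\beta^k)$. Using (5.3) again, these terms total at most $Cn\beta h^2(h^2+\beta^k)$.
- For $l>k$, (5.2) bounds the total by $\sum_{l>k}C^ln\beta^{l-1}\le Cn\beta^k$.

These bounds also justify the absolute convergence needed for (5.5). We conclude that
$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le Cn^2h^{m+4}+o(1)=Cc_0\log d+o(1).\tag{5.6}$$

**Step 4: many triples.** Form $D=\lfloor d/3\rfloor$ independent triples, and let any remaining nodes be independent Gaussians. Under $\mathcal H_0$ every triple has $\nu=0$. Under $\mathcal H_i$ only the $i$th has $\nu=1$. Give each triple its own potential and its own Poisson sample. The divergence of $\mathcal H_i$ from $\mathcal H_0$ is then (5.6).

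If $D\ge2$ and these divergences are at most $\alpha\log D$, with $\alpha<1/8$, every test errs under some hypothesis with probability at least
$$\frac{\sqrt D}{1+\sqrt D}\Big(1-2\alpha-\sqrt{2\alpha/\log D}\Big)$$
(Tsybakov, 2009, Theorem 2.5). For small $c_0$ and large $n$ this exceeds $0.4$. For $D=1$, Pinsker's inequality gives the same conclusion.

With probability $1-o(1)$ every triple has at least $n$ observations, since $\log d=o(n)$. Selecting $n$ of them in random order from each triple produces a sample from a law in $\mathcal N$. The hypotheses have different graphs, and their correlation matrices are $t/8$-separated in $\operatorname{dist}$. As $t\asymp\rho_n$, both assertions follow. □

### 5.3. Reduction to a Local Operator

The identities in Proposition 5.1 involve only polynomials in the potential. We may therefore compute with large potentials, even ones for which $\frac12|x|^2+u$ is degenerate or nonconvex. Matching moments will return us to small random potentials.

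Let $\chi_1\in C_c^\infty(-1,1)$ have integer translates summing to one, and put $\chi(x)=\prod_i\chi_1(x_i)$. Call the points of $\mathbb Z^m$ *sites*, and measure distances between them in the maximum norm. The *piece* of a function $v$ at site $b$ is $\chi\,v(\cdot+b)$. The construction will use finitely many pieces, and $\mathcal U$ denotes their span.

A configuration $a\in\mathcal U^{\mathbb Z^m}$ defines the potential $u=\sum_ba_b(\cdot-b)$. We work with polynomials in finitely many coordinates of $a$. For polynomial $G$, the function $J_G(x)=J_G(x;u)$ is one of these. It depends only on the sites in
$$T(x)=\{b:|x-b|_\infty<1\},$$
a set of at most $2^m$ sites with diameter at most one.

Two operations act on such polynomials. The operator $D[v]$ differentiates along the configuration formed by the pieces of $v$. The operator $P_b^v$ resets $a_b$ to the piece of $v$ at $b$. An *elementary operator* consists of one or more derivatives along compactly supported functions, followed by finitely many resets. An operator $\mathcal D$ is *local* if it is the sum of all lattice translates of a finite linear combination of elementary operators.

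A local operator annihilates constants and commutes with lattice translations. It increases neither the degree of a polynomial nor the set of sites on which it depends. There is also an integer $R_0$ such that
$$\mathcal D(FF')=F'\,\mathcal DF+F\,\mathcal DF'\tag{5.7}$$
whenever $F$ and $F'$ depend on sets of sites more than $R_0$ apart. This holds because each elementary term then involves the sites of at most one factor.

**Lemma 5.2.** *For $m\ge5$ there are a finite-dimensional space $\mathcal U$ and a local operator $\mathcal D$ with two properties. First, $\mathcal DF=0$ for every first-order observable $F$. Second, $\mathcal DJ_G(x)=J_{\Delta G}(x)$ for every $x$ and every polynomial $G$ of degree at most $k$.*

*Proof of Proposition 5.1.* All polynomials in (b) and (c) have degree at most $N=k(m+1)$. Let $W=\{0,\dots,NR_0\}^m$. Given a random element $Y$ of $\mathcal U^W$, take independent copies $Y^{(z)}$, $z\in\mathbb Z^m$, and set
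$$a_b=\sum_{z:\,b-z\in W}Y^{(z)}_{b-z}.\tag{5.8}$$
Fix a basis of $\mathcal U$. If the coordinates of $Y$ lie in a sufficiently small cube about the origin, the resulting potential satisfies (a). Let $U^1$ correspond to the uniform law on that cube, with expectation $\mathbb E_1$. Under this law the $a_b$ are independent.

The operator $e^{\theta\mathcal D}$ is well defined, since every polynomial lies in a finite-dimensional invariant subspace. Define the linear functional
$$\mathcal E_\theta F=\mathbb E_1\big[e^{\theta\mathcal D}F\big].$$
By Lemma 5.2, it agrees with $\mathbb E_1$ on first-order observables, and $\mathcal E_\theta J_G(x)=\mathbb E_1J_{e^{\theta\Delta}G}(x)$. It remains to realize $\mathcal E_\theta$, up to degree $N$, by a field of the form (5.8).

We have $\mathcal E_\theta1=1$. By (5.7), $\mathcal E_\theta$ factors over sets of sites more than $R_0$ apart. Define its joint cumulants by the usual moment formula. They are translation invariant and continuous in $\theta$, and they vanish when their sites split into two groups more than $R_0$ apart. A cumulant of order at most $N$ therefore vanishes unless its sites fit in a translate of $W$. This leaves finitely many translation classes.

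A cumulant of (5.8) is the sum of the cumulants of $Y$ in the same translation class. Choose one representative in $W$ from each class. Add to that cumulant of $Y$ the difference between the cumulants of $\mathcal E_\theta$ and $\mathbb E_1$. The moments prescribed in this way tend to those of the uniform law as $\theta\to0$.

The Gram matrix of the monomials of degree at most $N$ on the cube is invertible. So these moments belong to a polynomial density that converges uniformly to the uniform density. For some $\theta>0$ it is positive. Using this law for $Y$ defines $U^0$. □

### 5.4. Perturbing a Degenerate Potential

Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{m-2}$. For $c\in\mathbb R^{m-2}$ let
$$u_c(x)=-\tfrac12|x''-c|^2.$$
The map $x+\nabla u_c(x)=(x',c)$ has rank two, so $J_G(x;u_c)=0$. Near this potential we can change the density at one point without creating any interaction between two points.

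**Lemma 5.3.** *Let $m\ge5$. Let $Q$ be an open cube centered at $(z',c)$, and let $V$ be a smooth symmetric $2\times2$ matrix field with compact support in $Q$. There is a finite linear combination $\Gamma$ of nonempty products of operators $D[v]$, $v\in C_c^\infty(Q)$, such that, at every $u$ equal to $u_c$ on $Q$,*
$$\Gamma\prod_iJ_{G_i}(x_i)=\sum_i(\mathcal L_VG_i)(x_i)\prod_{l\ne i}J_{G_l}(x_l)\tag{5.9}$$
*for all points $x_i$ and polynomials $G_i$. Here*
$$(\mathcal L_VG)(x)=\sum_{\alpha,\beta\le2}\partial_\alpha\partial_\beta\big[V_{\alpha\beta}(x)\,G(x',c)\big].$$
*If $V=0$ we take $\Gamma=0$.*

*Proof.* Our operator will have order at most $m$. Factors with $x_i\notin Q$ are unaffected by it. A factor with $x_i\in Q$ vanishes to order $m-2$ in the perturbation, because the Hessian $I+\nabla^2u_c$ has rank two. Since $2(m-2)>m$, both sides of (5.9) vanish if two or more factors have their points in $Q$. It suffices to treat a single factor.

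Translate the center of $Q$ to the origin. The field $V$ is a sum of three fields $v(x)ee^T$ with constant unit vectors $e\in\mathbb R^2$. By linearity and a rotation of the $x'$-plane, we may take $V=ve_1e_1^T$. For the rest of this proof, subscripts on $x$ denote coordinates. Choose $\zeta\in C_c^\infty(Q)$ equal to one near the support of $v$, and set
$$\Gamma=\prod_{l=3}^mD[\zeta x_l^2/2]\;\Big(D[v]-D[\zeta x_1^2/2]\,D[v]+D[\zeta x_1]\,D[x_1v]\Big).$$

Let $\varphi=\frac12|x|^2+u$. The cofactor matrix of a Hessian is divergence free, so
$$D[w]J_G=\operatorname{div}\big(G(\nabla\varphi)\operatorname{cof}(\nabla^2\varphi)\nabla w\big).$$
For $w=v$ or $w=x_1v$, this vanishes off the support of $v$. Near that support, the other directions in $\Gamma$ generate the family
$$\nabla\varphi=\big((1+s)x_1+\tau,\;x_2,\;t_3x_3,\dots,t_mx_m\big).$$
Applying $\partial_{t_3}\cdots\partial_{t_m}$ at zero to $D[w]J_G$ gives
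$$\Psi(s,\tau;w)=\partial_1(G\,\partial_1w)+(1+s)\,\mathcal M_Gw,$$
$$\mathcal M_Gw=\partial_2(G\,\partial_2w)+\sum_{l\ge3}G_l\,\partial_l(x_l\partial_lw).$$
Here $G$ and its partial derivatives $G_l$ are evaluated at $((1+s)x_1+\tau,x_2,0)$. The operator $\mathcal M_G$ commutes with multiplication by $x_1$. At $s=\tau=0$, therefore,
$$\begin{aligned}
\Psi(v)&=\partial_1(G\,\partial_1v)+\mathcal M_Gv,\\
\partial_s\Psi(v)&=\partial_1(x_1G_1\partial_1v)+\mathcal M_Gv+x_1\mathcal M_{G_1}v,\\
\partial_\tau\Psi(x_1v)&=\partial_1(x_1G_1\partial_1v)+\partial_1(G_1v)+x_1\mathcal M_{G_1}v.
\end{aligned}$$
The first line minus the second plus the third is $\partial_1^2(vG)$, as required. □

If $V$ is divergence free in $x'$, then $\mathcal L_V$ annihilates affine functions, and so $\Gamma$ annihilates first-order observables. We will need such a field that avoids a given finite set of sites. We obtain it from an Airy stress function, as in plane elasticity.

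**Lemma 5.4.** *Fix positive integers $r$ and $s_0$. For every $A\subset\mathbb Z^m$ with $|A|\le s_0$, there is a smooth, symmetric, divergence-free matrix field $V_A$ on $\mathbb R^2$, such that:*

1. *$V_\varnothing=I_2$, and the assignment $A\mapsto V_A$ commutes with lattice translations.*
2. *$V_A(x')=0$ if $|x'-b'|_\infty\le r+2$ for some $b\in A$.*
3. *On $z'+[-1,1]^2$, the field $V_A$ depends only on those $b\in A$ with $|b'-z'|_\infty\le r_1$, where $r_1=(2r+6)s_0+1$.*

*Proof.* Start with the closed squares of half-side $r+3$ centered at $b'$, for $b\in A$. Whenever two rectangles intersect, replace them by the smallest axis-parallel rectangle containing both. The process ends with disjoint rectangles whose sides are at most $(2r+6)s_0$. By induction, every rectangle formed in one run lies in a final rectangle of any other run. Thus the outcome does not depend on the order of merging, and it is monotone in $A$.

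For each final rectangle $\Theta$, with center $c_\Theta$, choose a smooth cutoff $\zeta_\Theta$ supported in its interior. Let it equal one at all points of $\Theta$ at distance at least $1/2$ from the boundary, and make these choices compatibly with translations. Put
$$V_A=\operatorname{cof}\nabla^2\Big(\tfrac12|x'|^2-\tfrac12\sum_\Theta\zeta_\Theta(x')\,|x'-c_\Theta|^2\Big).$$
This field is symmetric and divergence free, and the first property is clear. The function in parentheses is affine where some $\zeta_\Theta$ equals one, which gives the second property.

A final rectangle meeting $z'+[-1,1]^2$ is formed from sites with $|b'-z'|_\infty\le r_1$. Deleting the other sites leaves it intact. By monotonicity, the deletion creates no new rectangle meeting that square. This gives the third property. □

### 5.5. Proof of Lemma 5.2

For finite sets of sites $A\subset B$ and a function $v$, define
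$$\Pi^v_{A,B}=\prod_{b\in A}(1-P^v_b)\prod_{b\in B\setminus A}P^v_b.$$
These operators sum to the identity over $A\subset B$. We have $\Pi^v_{A,B}F=0$ in two cases: when $F$ does not depend on some site of $A$, and when $F$ vanishes on all configurations that agree with the pieces of $v$ on $B\setminus A$.

We construct local operators $\mathcal D_1$ and $\mathcal D_2$ that annihilate first-order observables and satisfy
$$\mathcal D_1J_G(x)=\Delta G(x),\qquad\mathcal D_2J_G(x)=J_{\Delta G}(x)-\Delta G(x).\tag{5.10}$$
Their sum is the required operator.

**The operator $\mathcal D_1$.** Choose $\omega\in C_c^\infty(\mathbb R^{m-2})$ such that
$$\sum_{c\in\mathbb Z^{m-2}}\omega(x''-c)\,p(c)=p(x'')\tag{5.11}$$
for all polynomials $p$ of degree at most $k$. In one dimension, such a function results from averaging the Lagrange interpolants on $\{b,\dots,b+k\}$ with weights $\chi_1(\cdot-b)$. In higher dimensions, take a tensor product.

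Choose an integer $r\ge2$ with $\operatorname{supp}\omega\subset(-r,r)^{m-2}$, and apply Lemma 5.4 with $s_0=k2^m$. For a site $z=(z',c)$, let $B_z$ be the set of sites within distance $r_1$ of $z$, and let $Q_z=z+(-r,r)^m$. Write $\chi'=\chi_1\otimes\chi_1$. For $A\subset B_z$ with $|A|\le s_0$, let $\Gamma_{z,A}$ be the operator of Lemma 5.3 for the cube $Q_z$ and the field
$$\chi'(x'-z')\,\omega(x''-c)\,V_A(x').$$
We make these choices at $z=0$ and translate them. Then
$$\mathcal D'=\sum_{z=(z',c)}\ \sum_{A\subset B_z,\,|A|\le s_0}\Pi^{u_c}_{A,B_z}\Gamma_{z,A}$$
is local.

Let $F=\prod_iJ_{G_i}(x_i)$ have at most $k$ factors. It depends on $T=\bigcup_iT(x_i)$, a set of at most $s_0$ sites. Fix $c$, and define
$$\Lambda=\{b:|b''-c|_\infty\le r_1\},\qquad T_c=T\cap\Lambda.$$
In the term indexed by $z=(z',c)$, insert $1=P_b^{u_c}+(1-P_b^{u_c})$ for each $b\in T_c\setminus B_z$. The terms of $\mathcal D'F$ with this value of $c$ then sum to
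$$\sum_{A\subset T_c}\Pi^{u_c}_{A,T_c}\Big(\sum_{z'}\Gamma_{z,A\cap B_z}F\Big).\tag{5.12}$$

Fix $A$. The inner sum depends only on the sites in $T$, so it suffices to evaluate it at configurations that agree with $u_c$ on all of $\Lambda\setminus A$. For each $z$ there are two cases. If a site of $A$ lies within distance $r+1$ of $z$, then the field vanishes and $\Gamma_{z,A\cap B_z}=0$. Otherwise $u=u_c$ on $Q_z$. In both cases (5.9) holds.

By Lemma 5.4, $V_{A\cap B_z}=V_A$ on the support of $\chi'(\cdot-z')$. Summing the partition of unity and using $\operatorname{div}V_A=0$, we find that the inner sum equals
$$\sum_i\omega(x_i''-c)\sum_{\alpha,\beta\le2}(V_A)_{\alpha\beta}(x_i')\,\partial_\alpha\partial_\beta G_i(x_i',c)\prod_{l\ne i}J_{G_l}(x_l).\tag{5.13}$$
For a first-order observable every $G_i$ is affine, so (5.13) vanishes.

Now take $F=J_G(x)$. If $A\subset T(x)$ is nonempty, then $V_A(x')=0$. Only $A=\varnothing$ contributes to (5.12), and it gives $\omega(x''-c)(\partial_1^2+\partial_2^2)G(x',c)$. Summing over $c$ and using (5.11) yields
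$$\mathcal D'J_G(x)=(\partial_1^2+\partial_2^2)G(x).$$
Let $\mathcal D_1$ be half the sum of the $m$ operators obtained from $\mathcal D'$ by permuting the coordinates cyclically. It satisfies the first identity in (5.10).

**The operator $\mathcal D_2$.** Choose a smooth function $u^\circ$ that vanishes on $[-2,2]^m$ and equals $-\frac12|x|^2$ for $3\le|x|_\infty\le6$. Choose a smooth $\zeta^\circ$ equal to one on $[-4,4]^m$ and supported in $[-5,5]^m$.

For each nonempty set $A$ of sites with diameter at most one, let $z$ be its lexicographically first site. Let $B$ be the set of sites within distance $7$ of $z$, and put $v_i(x)=\zeta^\circ(x-z)\,\langle e_i,x-z\rangle$. Define the local operator
$$\mathcal D_2=\sum_A\Pi_{A,B}^{u^\circ(\cdot-z)}\sum_{i=1}^mD[v_i]^2.$$

Take a configuration that agrees with $u^\circ(\cdot-z)$ on $B\setminus A$, and add $\tau v_i$ to its potential. The sites of $A$ affect only $z+(-2,2)^m$. There are three regions.

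- Where $|x-z|_\infty<4$, the gradient moves by $\tau e_i$ and the Hessian is unchanged.
- Where $4\le|x-z|_\infty\le5$, the matrix $I+\nabla^2u$ vanishes at $\tau=0$, so $J_G(x)=O(\tau^m)$.
- Elsewhere nothing changes.

A first-order observable is therefore either $O(\tau^m)$ or affine in $\tau$. Its second derivative at zero vanishes, so $\mathcal D_2$ annihilates it.

For $F=J_G(x)$, only sets $A\subset T(x)$ contribute. For these, $|x-z|_\infty<1$, so $\sum_iD[v_i]^2J_G(x)=J_{\Delta G}(x)$. Moreover, the pieces of $u^\circ(\cdot-z)$ at the sites of $T(x)$ are zero. Hence
$$\mathcal D_2J_G(x)=\sum_{\varnothing\ne A\subset T(x)}\Pi^0_{A,T(x)}J_{\Delta G}(x)=J_{\Delta G}(x;u)-J_{\Delta G}(x;0).$$
This is the second identity in (5.10).

Up to lattice translation, the two constructions use finitely many directions and resets, and none of them depends on $\mathcal U$. We may therefore take $\mathcal U$ to be the span of their pieces. □

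## 6. Conclusions

Ranks remove unknown, well-conditioned transport maps at no cost in rate when the nodes have at most four coordinates. For larger nodes the same holds once $\log d\ge n^{1-4/m}$. If $\log d$ is below this boundary by a power of $n$, every method loses a power of $n$, both in estimating the correlations and in recovering the graph.

We have located the boundary, but not the exact minimax rate below it. That rate lies between $(\log d/n^2)^{2/(m+4)}$ and $n^{-2/m}$, two expressions that coincide at the boundary. Our upper bound also leaves open how well the orientation of the latent axes within a node can be estimated.
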